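# Nearly Optimal Linear Optimization over Neighbor Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathcal F\subseteq\mathbf Z^n$ be a finite $N_k$-neighbor system in which each coordinate ranges over an interval of length at most $\Phi$. Hartvigsen's greedy algorithm maximizes a linear function over $\mathcal F$, from any feasible vector, in time $O(kn^2\log\Phi)$, where membership queries and arithmetic operations have unit cost. For jump systems ($k=2$) this bound is due to Shioura and Tanaka. In the same model, with $k$ given, we solve the problem deterministically in time $O(kn^2+kn\log(2+\Phi/k)+n^2\log n)$. For $2\le k\le\Phi$ we show that every algorithm, even a randomized one, needs $\Omega(kn^2+kn\log(2+\Phi/k))$ queries in the worst case. In this range the new algorithm is therefore optimal up to an additive $O(n^2\log n)$. For jump systems its running time is $O(n^2\log n+n\log\Phi)$.

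## § 1. Introduction

This paper determines, up to a logarithmic factor in the dimension, how many membership queries are needed to maximize a linear function over an $N_k$-neighbor system. We are given a vector $x_0$ in a finite set $\mathcal F\subseteq\mathbf Z^n$, $n\ge2$, and an oracle that decides whether a vector lies in $\mathcal F$. As in [4], an oracle call takes constant time, and so does an arithmetic operation. We write $\Phi=size(\mathcal F)$ for the largest difference between two values of one coordinate on $\mathcal F$. We first recall what is known.

**Jump systems.** Bouchet and Cunningham [2] introduced these systems, which include matroids, delta-matroids, and the integral vectors of integral base polyhedra and bisubmodular polyhedra. Ando, Fujishige, and Naitoh [1] gave a pseudopolynomial greedy algorithm that uses only a membership oracle. Shioura and Tanaka [13] implemented the greedy algorithm for linear functions in time $O(n^2\log\Phi)$. More recently, Minamikawa [9] refined the algorithm of [1] so that it follows a shortest path to an optimal solution.

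**Neighbor systems.** Hartvigsen [4, 5] introduced $N_k$-neighbor systems, in which an exchange may have length up to $k$; the case $k=2$ gives jump systems. He proved that a greedy algorithm is valid for them and can be implemented in time $O(kn^2\log\Phi)$ [4, Propositions 6.1 and 7.2]. Shioura [11] showed that every neighbor system has the same neighborhood structure as some jump system, and gave a weakly polynomial algorithm for separable convex functions on a class of neighbor systems. To our knowledge, the bounds of [4, 5, 13] are the best published for linear functions.

Our main result removes a factor of $n$ from the coefficient of $\log\Phi$.

**Theorem 1.1.** *Given $k$, a membership oracle for a finite $N_k$-neighbor system $\mathcal F\subseteq\mathbf Z^n$, a vector $x_0\in\mathcal F$, and $w\in\Re^n$, a deterministic algorithm finds a maximizer of $wx$ over $\mathcal F$ in time*
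$$O\big(kn^2+kn\log(2+\Phi/k)+n^2\log(2+\min\{n,\Phi\})\big).$$

The first two terms cannot be improved.

**Theorem 1.2.** *Let $n\ge2$ and $2\le k\le\Phi$ be integers, and let $w=(n,n-1,\dots,1)$. Suppose a randomized algorithm maximizes $wx$, with probability at least $2/3$, over every $N_k$-neighbor system in $\mathbf Z^n$ that contains $x_0=0$ and has size at most $\Phi$. Then it makes $\Omega(kn^2+kn\log(2+\Phi/k))$ oracle calls in the worst case.*

The bound of Theorem 1.1 is never asymptotically worse than the earlier ones. For fixed $k$ it is better by a factor of order $\min\{n,\log\Phi/\log n\}$ when $\Phi\ge n$. In the range of Theorem 1.2 it is within a factor $O(\log n)$ of the lower bound, and it is optimal if $k\ge\log n$ or $k\log(2+\Phi/k)\ge n\log n$.

Let us outline the method. The greedy algorithm computes about $n^2$ step lengths of $\log\Phi$ bits each, although its output has only $n\log\Phi$ bits. A remark in Section 7 shows that a faster algorithm cannot afford to compute these lengths. We use scaling instead, and maintain a linearly independent set of directions in which very long steps are feasible. After a step into the cone of these directions, each group of coordinates that they connect acts as a single coordinate. An average scaling phase then needs only $O(n)$ approximate line searches. This works for jump systems. For general $k$ we show that, after $O(n)$ exact line searches, the remaining values of each coordinate are evenly spaced, so that two calls to the algorithm for jump systems suffice.

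Several ingredients have precedents. Scaling of the greedy algorithm for polymatroids appears in Hochbaum [6]. Our use of long directions is modeled on the contraction of abundant arcs in Orlin's flow algorithm [10]. Halving the ground set in order of weight is used for submodular polyhedra by Shioura, Shakhlevich, and Strusevich [12]. For approximate linear optimization over general convex bodies with a membership oracle, nearly quadratic upper and lower bounds are given in [7] and [14]; we do not use them.

Section 2 gives definitions, and Section 3 collects the properties of jump systems that we need. Section 4 describes the scaling procedure, and Section 5 derives the bound for jump systems. Section 6 proves Theorem 1.1, and Section 7 proves Theorem 1.2. Section 8 states what remains open.

## § 2. Definitions

Let $E$ be a finite ground set. All systems below are nonempty finite subsets of $\mathbf Z^E$. For $S\subseteq E$ put $x(S)=\sum_{a\in S}x(a)$ and $\|x\|_S=\sum_{a\in S}|x(a)|$, and let $\|x\|=\|x\|_E$. We write $e_i$ for a unit vector, $\mathbf 1$ for the all-ones vector, and $[x,y]$ for the smallest box containing $x$ and $y$. A *sign vector* is a $\{0,\pm1\}$-vector. A *direction* is a sign vector whose support has one or two elements.

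**Definition 2.1.** Let $x,y\in\mathcal F$ with $x(i)\ne y(i)$. A *move from $x$ toward $y$ in $i$* is a vector $x+bd\in\mathcal F\cap[x,y]$, where $b$ is a positive integer and $d$ is a direction with $d(i)\neq0$. Its *length* is $b\|d\|$. We call $\mathcal F$ a *neighbor system* if such a move always exists, and an *$N_k$-neighbor system* if one of length at most $k$ always exists. A *jump system* is an $N_2$-neighbor system.

Taking $b$ least for the given $d$ shows that these are the all-neighbor systems and $N_k$-neighbor systems of [4]. For jump systems see [4, Proposition 3.7]. In a jump system, "move" always means a move of length at most 2.

Each class is closed under translation, reflection of coordinates, and nonempty intersection with a box. In particular it is closed under taking the *slice through $x$ on $W$*. This consists of the vectors that agree with $x$ outside $W$, and we regard it as a system in $\mathbf Z^W$.

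Put $h(s)=\max\{sx:x\in\mathcal F\}$. The following facts are standard (see [2, 5, 11]); we include the short proofs.

**Proposition 2.2.** *Let $\mathcal F\subseteq\mathbf Z^n$ be a neighbor system and let $x\in\mathcal F$.*

(a) *For $y\in\mathcal F$ and $S\subseteq E$, some $y'\in\mathcal F\cap[x,y]$ agrees with $x$ on $S$ and has $\|y'-y\|_{E\setminus S}\le\|x-y\|_S$.*

(b) *Every sign vector $s$ has a maximizer $y\in\mathcal F$ with $s(a)(y(a)-x(a))\ge0$ for all $a$.*

(c) *The lexicographic maximum of $\mathcal F$ maximizes every $w$ with $w(1)\ge\dots\ge w(n)\ge0$. It is the only maximizer if these inequalities are strict.*

(d) *A real vector $p$ lies in $\operatorname{conv}\mathcal F$ if and only if $sp\le h(s)$ for all sign vectors $s$.*

*Proof.* (a) Move repeatedly from $y$ toward $x$ in elements of $S$. No move changes the vector more outside $S$ than inside $S$.

(b) Take a maximizer $y$ nearest to $x$. If the inequality failed at $a$, a move from $y$ toward $x$ in $a$ would be a nearer maximizer.

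(c) Apply (b) with $x$ the lexicographic maximum and $s=e_1+\dots+e_j$. Then $y\ge x$ on the first $j$ coordinates, so $y=x$ there. Thus $x$ maximizes all these vectors $s$, and $w$ is a nonnegative combination of them. If the coefficients are positive, every maximizer has the same partial sums as $x$.

(d) After reflecting and relabeling, any $w$ is as in (c). The proof of (c) then shows that the given inequalities imply $wp\le\max\{wy:y\in\mathcal F\}$. □

By (c), after reflecting and sorting the coordinates, our task is to find the lexicographic maximum.

Let $\mathcal F^+$ be the set of maximizers of $x(E)$, and let $gap(x)=h(\mathbf 1)-x(E)$. By (b), each $x\in\mathcal F$ lies below some $y\in\mathcal F^+$, and then $\|y-x\|=gap(x)$. Hence $\mathcal F^+$ is the set of coordinatewise maximal vectors of $\mathcal F$.

We use the known greedy algorithm on systems of small size.

**Proposition 2.3** ([13]; also [4, Proposition 7.2]). *A linear function can be maximized over a jump system $J\subseteq\mathbf Z^m$, from any vector of $J$, in time $O(m^2\log(2+size(J)))$.*

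## § 3. Capacities and Widths

Our procedures will be applied to slices of the input. In Sections 3–5 we therefore let $J$ be a jump system on a ground set $E$ of $m\le n$ elements, where $n$ remains the dimension of the input. We fix
$$R=100n^2 .$$

The first proposition is known (see [8]).

**Proposition 3.1.** *$J^+$ is a jump system. If $x(S)$ and $x(E\setminus S)$ are constant on $J$, then $J$ is the product of its slices on $S$ and on $E\setminus S$ through any of its vectors.*

*Proof.* Let $x,y\in J^+$. If $x(a)<y(a)$, a move from $x$ toward $y$ in $a$ cannot increase the sum. So it has the form $x+e_a-e_c$ and lies in $J^+$. If $x(a)>y(a)$, apply moves of this kind from $y$ toward $x$ until $y(a)=x(a)-1$ and $y\ge x$ elsewhere. The result is a vector $x-e_a+e_c$ of $J^+$ in the original box.

For the second statement, a move in an element of $S$ changes nothing outside $S$. So we can replace the part of $x$ on $S$ by that of any $y\in J$. □

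The next proposition bounds the holes of $J$.

**Proposition 3.2.** *Let $p\in\operatorname{conv}J$.*

(a) *Some $y\in J$ has $\|y-p\|_\infty\le2m$.*

(b) *For $z\in J$ and $S\subseteq E$, some $q\in J$ agrees with $z$ on $S$ and has $\|q-p\|\le2\|p-z\|_S+6m^2$.*

*Proof.* (a) Let $y\in J$ be nearest to $p$ in the Euclidean norm, and put $v=p-y$. Every move $y+u$ satisfies $vu\le\frac12\|u\|_2^2\le2$.

Suppose $\|v\|_\infty>2m$. Then there is $\theta\ge0$ such that each $|v(a)|$ is either at most $\theta$ or greater than $\theta+2$, and the second case occurs. Let $s$ be the sign of $v$ on the coordinates of the second kind, and zero elsewhere. Since $sp>sy$, the vector $y$ does not maximize $s$. Take a maximizer as in Proposition 2.2(b), and move toward it from $y$ in an element of the support of $s$. This move has $vu>(\theta+2)-\theta=2$, a contradiction.

(b) The vector $y$ has $\|y-p\|\le2m^2$. Use Proposition 2.2(a) to make it agree with $z$ on $S$. This changes it by at most $2(\|p-z\|_S+2m^2)$. □

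The *capacity* of a direction $d$ at $x\in J$ is
$$\kappa(x,d)=\max_y\ \min_{a\in\operatorname{supp}d}d(a)\,(y(a)-x(a)),$$
where $y$ ranges over the slice through $x$ on $\operatorname{supp}d$. For an integer $\lambda\ge0$, a *probe of length $\lambda$* looks for a vector of this slice within 4 of $x+\lambda d$ in each coordinate. It takes at most 81 oracle calls.

**Proposition 3.3.** *Let $x,x'\in J$ and let $d$ be a direction.*

(a) *$x+\lambda d\in\operatorname{conv}J$ for $0\le\lambda\le\kappa(x,d)$.*

(b) *$\kappa(x',d)\ge\kappa(x,d)-\|x-x'\|$.*

(c) *A probe of length $\lambda$ succeeds if $\lambda\le\kappa(x,d)$, and fails if $\lambda>\kappa(x,d)+4$.*

*Proof.* Let $y$ attain $\kappa(x,d)$. For (a), use Proposition 2.2(d): we have $s(x+\lambda d)\le sx$ if $sd\le0$, and $s(x+\lambda d)\le sy$ if $sd>0$. For (b), use Proposition 2.2(a) to make $y$ agree with $x'$ outside $\operatorname{supp}d$. The first half of (c) follows from (a) and Proposition 3.2(a), both applied to the slice. The second half follows from the definition. □

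**Proposition 3.4.** *Let $x\in J$ and $i\in E$. Every $y\in J$ satisfies*
$$y(i)-x(i)\le\kappa(x,e_i)+\|y-x\|_{E\setminus i}.\tag{3.1}$$
*Let $Q$ be the set of vectors of $J$ for which equality holds.*

(a) *Let $q\in Q$ and $y\in J$ with $y(i)>q(i)$. A move from $q$ toward $y$ in $i$ raises coordinate $i$ by one, takes another coordinate one unit farther from $x$, and lies in $Q$.*

(b) *Let $q\in Q$ and $j\ne i$ with $q(j)\neq x(j)$. Lowering $q(i)$ by one and bringing $q(j)$ one unit closer to $x(j)$ gives a vector of $Q$.*

(c) *$\max_{y\in J}y(i)-x(i)\le\sum_{d:\,d(i)=1}\kappa(x,d)$.*

*Proof.* Inequality (3.1) follows from Proposition 2.2(a) with $S=E\setminus i$. In (a), a move of any other form would violate (3.1). The same holds in (b) for a move from $q$ toward $x$ in $j$.

The set $Q$ contains $x+\kappa(x,e_i)e_i$, so by (a) it contains a maximizer $q$ of coordinate $i$. Given $j\neq i$, we can use (b) to return all coordinates of $q$ except $i$ and $j$ to their values in $x$. The result shows that $|q(j)-x(j)|\le\kappa(x,e_i\pm e_j)$ for the appropriate sign. Summing over $j$ gives (c). □

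The *width* of a sign vector $s$ is $wd(s)=h(s)+h(-s)$. It can be estimated from the capacities at any one vector.

**Proposition 3.5.** *Let $x\in J$, let $s\neq0$ be a sign vector, and let $\mu=\max\{\kappa(x,d):sd\ne0\}$. Then $\mu\le wd(s)\le2m^2\mu$.*

*Proof.* The lower bound follows from Proposition 3.3(a). For the upper bound, take a maximizer $y$ of $s$ as in Proposition 2.2(b), and let $s(i)\ne0$. In $J\cap[x,y]$, at most $m$ directions with $d(i)=s(i)$ have positive capacity at $x$, and each of them has $sd>0$. Proposition 3.4(c), after a reflection if needed, gives $|y(i)-x(i)|\le m\mu$. Hence $h(s)-sx\le m^2\mu$. The same holds for $-s$. □

We regard a linearly independent set $T$ of directions as a graph on $E$, in which a direction with one nonzero entry is a loop. This is the usual representation by signed graphs [15]. By independence, a component $K$ has either $|K|-1$ or $|K|$ edges. In the first case $K$ is a *tree component*, and its edges span the hyperplane of $\Re^K$ orthogonal to a sign vector $\sigma_K$ with support $K$. In the second case they span $\Re^K$. Thus
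$$\operatorname{span}T=\{v:\sigma_Kv=0\text{ for every tree component }K\}.\tag{3.2}$$

**Proposition 3.6.** *Let $x\in J$, let $\beta\ge8m$ be an integer, and let $T$ be a linearly independent set of directions with $\kappa(x,d)\ge R\beta$ for all $d\in T$. Put $r=x+\beta\sum_{d\in T}d$.*

(a) *A vector $z\in J$ with $\|z-r\|\le8m$ can be found in time $O(m)$.*

(b) *If $y\in J$, $p-y\in\operatorname{span}T$, and $\|p-r\|\le\beta$, then $p\in\operatorname{conv}J$.*

*Proof.* (a) Make a probe of length $\beta$ in each direction of $T$ in turn, continuing from the vector found. By Proposition 3.3(b) the capacities stay at least $R\beta-m(2\beta+8)\ge\beta$, so every probe succeeds.

(b) Let $s$ be a sign vector. If $s$ is orthogonal to $T$, then $sp=sy\le h(s)$. Otherwise $sd\ne0$ for some $d\in T$. Both vectors $r\pm\beta d$ are convex combinations of $x$ and the vectors $x+R\beta d'$, $d'\in T$, so they lie in $\operatorname{conv}J$. Hence $h(s)\ge sr+\beta\ge sp$. Now apply Proposition 2.2(d). □

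## § 4. The Scaling Procedure

In this section we show how to reduce $gap(x)$ by a factor $R^\ell$ in time $O((m^2+m\ell)\log n)$. The basic operation, which we call a *push*, approximately maximizes one coordinate. By reflection we can also push a coordinate downward.

**Proposition 4.1.** *Given $z\in J$, $i\in E$, a bound $\Lambda\ge size(J)$, and an integer $\varepsilon\ge40m$, we can find a vector of $J$ whose coordinate $i$ is within $6m\varepsilon$ of the maximum in time $O(m\log(2+\Lambda/\varepsilon))$.*

*Proof.* Treat the $2m-1$ directions $d$ with $d(i)=1$ once each, beginning with $e_i$. By bisection, find a multiple $\lambda\geq 0$ of $\varepsilon$ such that the probe of length $\lambda$ at $z$ succeeds and that of length $\lambda+\varepsilon$ fails. Replace $z$ by the vector found. The old capacity was less than $\lambda+\varepsilon$, so now $\kappa(z,d)\le\varepsilon+4$.

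We must show that later searches do not undo this. Let $\rho(z,d)$ be the largest value of $y(i)-z(i)$ over the vectors $y$ in the slice through $z$ on $\operatorname{supp}d$ that satisfy $d(j)(y(j)-z(j))\ge0$ for $j\ne i$. Then $\rho(z,e_i)=\kappa(z,e_i)$, and (3.1) gives
$$\kappa(z,d)\le\rho(z,d)\le\kappa(z,d)+\kappa(z,e_i).$$
If $z+u\in J$, we also have
$$\rho(z+u,d)\le\rho(z,d)+\|u\|_{E\setminus i}-u(i).\tag{4.1}$$
Indeed, let $y$ attain the left side, and let $S\subseteq E\setminus i$ be the set of coordinates at which $y$ violates the constraints defining $\rho(z,d)$. Then $\|y-z\|_S\le\|u\|_{E\setminus i}$. Proposition 2.2(a) repairs these coordinates while lowering $y(i)$ by at most this amount.

Each change $u$ made by the procedure has $\|u\|_{E\setminus i}-u(i)\le8$. By (4.1), the bound $\kappa(z,e_i)\le\varepsilon+4+16m$ holds from the first search on. So $\rho(z,d)\le2\varepsilon+8+16m$ just after the search along $d$, and $\rho(z,d)\le2\varepsilon+8+32m\le3\varepsilon$ at the end. Now apply Proposition 3.4(c). □

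A phase first steps along all directions of a set $T$. It then maximizes the coordinates one at a time, undoing each step when it reaches an end of the corresponding edge. While it works on one component of $T$, the other components take part only through their roots.

**Phase Procedure:**

**Input:** A power $\Delta\ge R^4$ of $R$; a vector $x\in J$ with $gap(x)\le\Delta$; a linearly independent set $T$ of directions with $\kappa(x,d)\ge R^3\Delta$ for all $d\in T$; and $\alpha$ components of $T$ marked *active*, such that every unmarked tree component $K$ has $wd(\sigma_K)\le\Delta/R^2$.

**Output:** A vector $z\in J$ with $gap(z)\le\Delta/R$ and $\|z-x\|\le R\Delta$.

**Step 0:** Set $\varepsilon=\Delta/R^2$ and $\beta=R^2\Delta$. Choose a root in each component. Order $E$ component by component, each in reverse breadth-first order from its root. Find $z$ as in Proposition 3.6(a).

**Step 1:** For each $i\in E$, in this order, do the following.

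Let $U$ be the set of elements after $i$, let $T'$ be the set of directions of $T$ supported in $U$, and put $r'=x+\beta\sum_{d\in T'}d$. Call an element of $U$ *free* if it is the root of an active component or of the component of $i$. Let $W$ consist of $i$, the elements of $U$ adjacent to $i$, and the free elements. For $a\in W$ put
$$I(a)=\begin{cases}[x(i)-R\Delta,\ x(i)+2\Delta]&\text{if }a=i,\\ [r'(a)-R\Delta,\ r'(a)+R\Delta]&\text{if $a$ is free},\\ [r'(a)-\Delta/2,\ r'(a)+\Delta/2]&\text{otherwise.}\end{cases}$$
Let $J(z)$ be the slice through $z$ on $W$, with each coordinate $a$ restricted to the smallest interval containing $I(a)$ and $z(a)$. Each push below is made in $J(z)$, for the value of $z$ at its start, with parameter $\varepsilon$.

(i) For $a=i$, and then for each $a\in U$ adjacent to $i$: if $z(a)\notin I(a)$, push coordinate $a$ toward $I(a)$.

(ii) Push coordinate $i$ upward.

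**Step 2:** Output $z$.

**End.**

**Proposition 4.2.** *The Phase Procedure is correct and takes time $O(m(1+\alpha)\log n)$.*

*Proof.* Suppose $t$ elements have been processed. Let $r$ be $x$ plus $\beta$ times the sum of the directions of $T$ supported on unprocessed elements. We prove two invariants.

(A) Every unprocessed $a$ has $|z(a)-r(a)|\le2R\Delta$. If $a$ has not yet been free, then $|z(a)-r(a)|\le\Delta$.

(B) Some $y\in J$ agrees with $z$ on the processed elements, has $y(a)\le x(a)+\Delta+t\Delta/R$ for unprocessed $a$, and satisfies
$$gap(y)\le18tm\varepsilon,\qquad f(y):=\sum_{a\in E}\max\{0,x(a)-y(a)\}\le4t\Delta .$$

For $t=0$, (A) follows from Step 0, and in (B) we take $y\in J^+$ with $y\ge x$. In general (B) implies
$$gap(y)\le\Delta/R,\qquad\|y-x\|=y(E)-x(E)+2f(y)\le9m\Delta.\tag{4.2}$$
For $t=m$ we have $y=z$, so (4.2) proves correctness. Note that a free element stays free until it is processed. Assume (A) and (B), and consider the next element $i$.

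*The intervals can be met.* The components of $T'$, as a graph on $U$, are the components of $T$ not yet begun and what is left of the component of $i$. Each contains one root. Define $p$ as follows.

- Outside $U$, put $p=y$.
- If $a\in U$ is not the root of a tree component of $T'$, put $p(a)=r'(a)$ for $a\in W$, and $p(a)=z(a)$ for $a\notin W$.
- At the root of each tree component $K$ of $T'$, choose the value that gives $\sigma_Kp=\sigma_Ky$.

By (3.2), $p-y\in\operatorname{span}T'$. On $U\setminus W$ we have $r'=r$, so (A) gives $|p(a)-r'(a)|\le\Delta$ for the elements of the second kind. Since $\sigma_Kr'=\sigma_Kx$, the root $a$ of a tree component $K$ has
$$|p(a)-r'(a)|\le\|y-x\|_K+|K|\Delta\le10m\Delta.$$
Also $r'=x$ outside $U$. Summing, $\|p-r'\|\le\|y-x\|+2m\Delta\le\beta$. By Proposition 3.6(b), applied to $T'$, we get $p\in\operatorname{conv}J$.

Outside $W$, the vectors $p$ and $z$ can differ only at a root $a$ of a tree component $K$ of $T'$. This root is not free, so $K$ is an unmarked component of $T$ not yet begun, and $K\cap W=\emptyset$. Hence $|p(a)-z(a)|=|\sigma_K(y-z)|\le\varepsilon$. Proposition 3.2(b) now gives $q\in J$ that agrees with $z$ outside $W$ and has
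$$\|q-p\|\le2m\varepsilon+6m^2\le3m\varepsilon .$$
By (B), $x(i)-4m\Delta\le p(i)\le x(i)+\Delta+m\Delta/R$. With the bounds on $p-r'$, this shows that $q(a)\in I(a)$ for every $a\in W$. Therefore $q\in J(z)$ throughout the treatment of $i$.

*Invariant (A).* No push increases the distance from $z(a)$ to $I(a)$ for any $a\in W$. Comparing with $q$, we see that after (i) this distance is at most $6m\varepsilon$ for $i$ and for the elements of $U$ adjacent to $i$. All other elements of $U$ have $r'(a)=r(a)$, and only the free ones among them can change. So (A) holds with $r'$ in place of $r$. After (ii) we also have
$$y(i)-9m\varepsilon\le z(i)\le x(i)+3\Delta.\tag{4.3}$$

*Invariant (B).* Move repeatedly from $y$ toward the new $z$ in $i$ until they agree at $i$. The coordinates processed earlier do not change.

If $y(i)\ge z(i)$, then by (4.3) the vector $y$ changes by at most $18m\varepsilon\le\Delta/R$ in norm, and (B) is preserved.

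If $y(i)<z(i)$, no move lowers $y(E)$, so the gap does not grow. A move that raises a second coordinate raises $y(E)$ by 2. Hence the other coordinates rise by at most $gap(y)\le\Delta/R$. They fall by at most $z(i)-y(i)$ in total, so $f$ grows by at most
$$z(i)-y(i)+\max\{0,x(i)-z(i)\}-\max\{0,x(i)-y(i)\}\le\max\{0,z(i)-x(i)\}\le3\Delta.$$
Again (B) is preserved.

*Time.* The unprocessed part of the component of $i$ is connected, and remains connected or becomes empty when $i$ is removed. By independence, at most two of its edges meet $i$. So there are at most four pushes for $i$, and $|W|\le\alpha+4$. Moreover $\|r-r'\|_\infty\le2\beta$, so (A) gives $size(J(z))\le3\beta=3R^4\varepsilon$. Each push thus takes time $O((1+\alpha)\log n)$. □

It remains to supply $T$ and the active components cheaply. For an integer $t\ge1$, let $D(x,t)$ be the set of directions whose probe of length $2R^t$ at $x$ succeeds. By Proposition 3.3(c),
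$$\kappa(x,d)\ge2R^t\ \Longrightarrow\ d\in D(x,t)\ \Longrightarrow\ \kappa(x,d)\ge R^t.$$
In particular $D(x,t+1)\subseteq D(x,t)$. By Proposition 3.5,
$$\text{every sign vector orthogonal to }D(x,t)\text{ has width less than }R^{t+1}.\tag{4.4}$$
For $t\ge0$, let $L(t)$ be the subspace orthogonal to all sign vectors of width less than $R^t$. It does not depend on $x$. For $t\ge1$,
$$L(t+1)\subseteq\operatorname{span}D(x,t)\subseteq L(t).\tag{4.5}$$
The first inclusion follows from (4.4) and from (3.2) for a basis in $D(x,t)$. The second follows from the lower bound in Proposition 3.5.

**Proposition 4.3.** *Let $\tau\ge3$ and $1\le\ell\le2n$ be integers. Given $x^0\in J$ with $gap(x^0)\le R^{\tau+\ell}$, we can find a vector of $J$ with gap at most $R^\tau$ in time $O((m^2+m\ell)\log n)$.*

*Proof.* For $\tau-2\le u\le\tau+\ell+5$ put $V_u=\operatorname{span}D(x^0,u)$. By bisection, find for each direction the largest such $u$, if any, for which it lies in $D(x^0,u)$. This takes time $O(m^2\log n)$. Scan the directions in order of decreasing $u$, keeping those that are independent of the ones already kept. This gives nested bases $G_{u+1}\subseteq G_u$ of the spaces $V_u$.

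The scan takes time $O(m^2)$. Indeed, we store the components and the vectors $\sigma_K$ and recompute them after each of the at most $m$ additions, so that (3.2) tests independence in constant time. Within the same time we can list the directions in each $V_u\setminus V_{u+1}$. An addition either joins two tree components, or makes one tree component part of a component that is not a tree. The directions that enter the span have one end in each of the two components in the first case, and meet the former tree component in the second. So each pair of elements is examined $O(1)$ times.

Now run the Phase Procedure with $\Delta=R^t$ for $t=\tau+\ell,\dots,\tau+1$. Before phase $t$, with current vector $x$, we enlarge $T$ so that
$$\kappa(x,d)\ge R^{t+3}\ \text{ for }d\in T,\qquad L(t+4)\subseteq\operatorname{span}T.\tag{4.6}$$
For the first phase, let $T$ be a basis in $D(x,t+3)$.

Consider a later phase $t$. The preceding phase changed $x$ by at most $R^{t+2}$, so the old directions still have capacity at least $R^{t+4}-R^{t+2}\ge R^{t+3}$. By (4.5), $D(x,t+3)\subseteq L(t+3)\subseteq V_{t+2}$, and $V_{t+5}\subseteq L(t+5)\subseteq\operatorname{span}T$. It therefore suffices to probe the directions in $V_{t+2}\setminus V_{t+5}$, adding to $T$ those that lie in $D(x,t+3)$ and preserve independence. Then $\operatorname{span}T\supseteq D(x,t+3)$, which gives (4.6). After the first phase, each direction is probed in this way at most three times.

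In phase $t$, mark as active the components of $T$ that meet the support of a direction in $G_{t-3}\setminus G_{t+4}$. Since $G_{t+4}\subseteq L(t+4)\subseteq\operatorname{span}T$, an unmarked tree component $K$ has $\sigma_K$ orthogonal to all of $G_{t-3}$. By (4.4), $wd(\sigma_K)<R^{t-2}$, as required.

Each of the at most $m$ basis directions marks at most two components in each of at most seven phases. So the values of $\alpha$ sum to at most $14m$, and Proposition 4.2 gives the time bound. □

## § 5. Complexity for Jump Systems

We find the lexicographic maximum by passing to $J^+$ and then repeatedly halving the ground set. Using Proposition 4.3 directly would cost about $n\log\Phi$ on each of $\log n$ levels. To avoid this, we make each call pay mainly for the dimensions that it removes. Define
$$\delta_J(t)=\dim L(t),\qquad\Psi(J)=\sum_{t\ge0}\delta_J(t).$$
The function $\delta_J$ is nonincreasing, and $\delta_{J^+}\le\delta_J$. Reflections do not change $\Psi$. In a product, the width of $(s_1,s_2)$ is the sum of the widths of $s_1$ and $s_2$. Hence
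$$\Psi(J_1\times J_2)=\Psi(J_1)+\Psi(J_2).\tag{5.1}$$

**Proposition 5.1.** *Let $\tau\ge4$ and $1\le\ell\le n$ be integers, and put $t=\tau+\ell$. Given $x\in J$ with $gap(x)\le R^t$, we can find a vector of $J$ with gap at most $R^\tau$ in time*
$$O\Big(\big(m^2+\ell\,(\delta_J(\tau-2)-\delta_{J^+}(t+3))\big)\log n\Big).$$

*Proof.* Let $H$ be a maximal linearly independent set of directions of the form $e_i-e_j$ in $D(x,t+2)$. All its components $K$ are trees, and $\sigma_K$ is the incidence vector of $K$. Choose a root in each. Apply Proposition 3.6(a) to $H$ with $\beta=R^{t+1}$, obtaining $r$ and $z$. Since $r(E)=x(E)$, we have $gap(z)\le R^t+8m\le R^{t+1}$.

Let $D'$ be the set of directions in $D(z,\tau-2)$ that are supported on roots, and let $U$ be the union of their supports. Let $J'$ be the slice through $z$ on the roots, and $J''$ the slice through $z$ on $U$. So far we have used time $O(m^2)$.

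We first show that $J''$ contains a nearly optimal vector. Take $y\in J^+$ with $\|y-x\|\le R^t$. Let $p$ agree with $z$ off the roots and satisfy $p(K)=y(K)$ for every component $K$. Then $\|p-r\|\le R^t+16m\le\beta$, so $p\in\operatorname{conv}J$ by Proposition 3.6(b). Proposition 3.2(b) gives $q\in J'$ with $gap(q)\le6m^2$, the gap being measured in $J$.

For a root $i\notin U$, Proposition 3.4(c), applied to $J'$ with both signs, gives $|q(i)-z(i)|\le4mR^{\tau-2}$. By Proposition 2.2(a), $J''$ contains a vector whose gap in $J$ is at most $6m^2+8m^2R^{\tau-2}\le R^{\tau-1}$.

If $U=\emptyset$, return $z$. Otherwise use Proposition 4.3 to reduce the gap within $J''$ from $R^{t+1}$ to $R^{\tau-1}$. The result has gap at most $2R^{\tau-1}\le R^\tau$ in $J$, and the time is $O((m^2+|U|\ell)\log n)$.

It remains to bound $|U|$. The supports of a basis in $D'$ cover $U$, so $|U|\le2\dim\operatorname{span}D'$. Both $D'$ and $H$ lie in the space $L(\tau-2)$ of $J$, and no nonzero vector in $\operatorname{span}H$ is supported on roots. Hence
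$$|U|\le2(\delta_J(\tau-2)-|H|).$$
In $J^+$, only directions $e_i-e_j$ can have positive capacity. If such a direction joins two components of $H$, it is not in $D(x,t+2)$. By Proposition 3.3(b), its capacity at $y$ is then less than $3R^{t+2}$ in $J$, and so also in $J^+$. By Proposition 3.5, each of the $m-|H|$ independent vectors $\sigma_K$ has width less than $R^{t+3}$ on $J^+$. Therefore $\delta_{J^+}(t+3)\le|H|$. □

**Proposition 5.2.** *Given $x\in J$ and an integer $A\geq1$ with $R^A>n\cdot size(J)$, we can find a vector of $J^+$ in time*
$$O\Big(\big(m^{3/2}(n^{1/2}+An^{-1/2})+\Psi(J)-\Psi(J^+)\big)\log n\Big).$$

*Proof.* Put $\ell=\lceil\sqrt{mn}\,\rceil$ and $N=\lceil A/\ell\rceil$, so that $m\le\ell\le n$. We have $gap(x)<R^A$, and $\delta_J(t)=0$ for $t\ge A$. Apply Proposition 5.1 with $\tau=4+j\ell$ for $j=N-1,\dots,0$. This gives a vector $x'$ with gap at most $R^4$. Then $J\cap[x',x'+R^4\mathbf 1]$ meets $J^+$, and Proposition 2.3 finds a vector of $J^+$ in time $O(m^2\log n)$.

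The functions $\delta$ are nonincreasing and at most $m$, so
$$\ell\sum_{j=0}^{N-1}\delta_J(2+j\ell)\le\Psi(J)+m\ell,\qquad\ell\sum_{j=0}^{N-1}\delta_{J^+}(7+(j+1)\ell)\ge\Psi(J^+)-m(\ell+7).$$
The total time is thus $O((Nm^2+m\ell+\Psi(J)-\Psi(J^+))\log n)$, which is within the stated bound. □

**Theorem 5.3.** *The lexicographic maximum of a jump system $J\subseteq\mathbf Z^n$ of size $\Phi$ can be found, from any $x_0\in J$, in time*
$$O\big(n^2\log(2+\min\{n,\Phi\})+n\log(2+\Phi)\big).$$

*Proof.* Set $t=1$. For each direction $d$ in turn, increase $t$ as long as $d\in D(x_0,t)$. This takes time $O(n^2+t)$. At the end $D(x_0,t)$ is empty, so $\Phi<R^{t+1}$ by (4.4). If $t=1$, then $\Phi<R^2$, and Propositions 2.2(c) and 2.3 give the bound. Otherwise $\Phi\ge R^{t-1}\ge n$. In that case put $A=t+2$, so that $R^A>n\Phi$ and $A\log n=O(\log\Phi)$.

Use Proposition 5.2 to reach $J^+$, which contains the lexicographic maximum. We now treat recursively a jump system $B$ with constant coordinate sum, beginning with $B=J^+$.

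If $B$ has one coordinate, it is a single vector. Otherwise, split the coordinates into a first half $S$ and a second half, with sizes differing by at most one. Reflect the second half, apply Proposition 5.2, and reflect back. This finds a maximizer of $x(S)$ over $B$. The set of these maximizers contains the lexicographic maximum of $B$, by Proposition 2.2(c). By Proposition 3.1, it is the product of two jump systems with constant sum, namely the slices on the two halves through the vector found. Its lexicographic maximum is the pair of their lexicographic maxima, so we recurse on them.

Over all calls, $\sum m^{3/2}=O(n^{3/2})$. By (5.1), the terms involving $\Psi$ telescope to at most $\Psi(J)\le nA$. The total time is $O((n^2+nA)\log n)=O(n^2\log n+n\log\Phi)$. □

## § 6. Extension to Neighbor Systems

In this section we reduce the problem for an $N_k$-neighbor system to two applications of Theorem 5.3.

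For a neighbor system $\mathcal F$, let $X_i=\{x(i):x\in\mathcal F\}$. For $x\in\mathcal F$, let $\bar x(i)$ be the position of $x(i)$ in the increasing order of $X_i$. We call $\bar{\mathcal F}=\{\bar x:x\in\mathcal F\}$ the *rank system* of $\mathcal F$. In an $N_k$-neighbor system, consecutive elements of $X_i$ differ by at most $k$.

The next proposition is essentially the structure theorem of Shioura [11]. We prove it in the form that we need.

**Proposition 6.1.** *The rank system of a neighbor system is a jump system. Moreover, if $x,y\in\mathcal F$, $\bar y=\bar x+e_i+e_j$ with $i\neq j$, and $\bar x+e_i\notin\bar{\mathcal F}$, then $y(i)-x(i)=y(j)-x(j)$.*

*Proof.* For the second statement, the only possible move from $x$ toward $y$ in $i$ is $y$.

For the first, let $x,y\in\mathcal F$ differ at $i$. Choose $z\in\mathcal F\cap[x,y]$ with $z(i)\ne x(i)$ nearest to $x$. Then $z$ is a move, and every other vector of $\mathcal F\cap[x,z]$ agrees with $x$ at $i$. We show that $\|\bar z-\bar x\|\le2$. Assume $x=0$, $i=1$, and $z\ge0$.

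*Case 1: $z=be_1$.* Here $\mathcal F\cap[0,z]=\{0,z\}$. Suppose $q\in\mathcal F$ has $0<q(1)<b$. A move from $0$ toward $q$ in $1$ has the form $c(e_1\pm e_l)$ with $0<c\le q(1)$. Use Proposition 2.2(a) to make it agree with $z$ at $l$. This gives $te_1\in\mathcal F$ with $c\le t\le\min\{2c,b\}$. So $t=b$, and $b\le2q(1)$. By symmetry $b\le2(b-q(1))$. Thus $b/2$ is the only element of $X_1$ that can lie strictly between $0$ and $b$.

*Case 2: $z=b(e_1+e_2)$.* If $te_2\in\mathcal F$ with $0<t\le b$, then a move from it toward $z$ in $1$ must be $z$, which forces $t=b$. Hence
$$\mathcal F\cap[0,z]\subseteq\{0,be_2,z\}.\tag{6.1}$$
Suppose $q\in\mathcal F$ has $0<q(1)<b$. By (6.1), a move $v$ from $0$ toward $q$ in $1$ is $c(e_1-e_2)$ or $c(e_1\pm e_l)$, where $l\notin\{1,2\}$ and $0<c<b$.

In the first case, a move from $z$ toward $v$ in $1$ lies in $[0,z]$ and has first coordinate strictly between $0$ and $b$. In the second case, making $v$ agree with $z$ at $l$ gives $v'\in\mathcal F\cap[0,z]$ with $v'(1)\ge c$ and $v'(2)\le c$. Both contradict (6.1). So no element of $X_1$ lies strictly between $0$ and $b$.

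This argument used only (6.1), which is invariant under the map $(a_1,a_2)\mapsto(b-a_2,b-a_1)$ on the first two coordinates. So the same holds for $X_2$. □

Proposition 6.1 does not yet give an algorithm, because the sets $X_i$ are unknown. The following proposition describes the parts of them that we need.

**Proposition 6.2.** *Let $\mathcal F$ be a neighbor system, and let $z\in\mathcal F$ satisfy $z+be_i\notin\mathcal F$ for all $b>0$. Let $v_0<\dots<v_u$ be the elements of $X_i$ from $z(i)$ to $\max\{y(i):y\in\mathcal F,\ y\ge z\}$. Call $j\ne i$ a* partner *if $z+b(e_i+e_j)\in\mathcal F$ for some $b>0$.*

(a) *A partner exists if and only if $u\ge1$. For each partner, the least such $b$ is $v_1-v_0$.*

(b) *If $j$ is the only partner, then the vectors $z+(v_t-v_0)(e_i+e_j)$, $0\le t\le u$, lie in $\mathcal F$, and their $j$th coordinates are consecutive in $X_j$.*

(c) *If there are at least two partners, then $v_0,\dots,v_u$ is an arithmetic progression.*

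*Proof.* Shift the ranks so that $\bar z=0$, and let $J$ be the nonnegative part of $\bar{\mathcal F}$. Apply Proposition 3.4 at $0$. Since $\kappa(0,e_i)=0$, we have $Q=\{q\in J:q(i)=q(E\setminus i)\}$, and $q+e_i\notin J$ for $q\in Q$. Let $\gamma_a(t)$ be the difference between the elements of $X_a$ of ranks $t+1$ and $t$. By Proposition 6.1,
$$\gamma_i(q(i))=\gamma_j(q(j))\quad\text{whenever }q,\ q+e_i+e_j\in Q.\tag{6.2}$$

If $j$ is a partner, then $e_i+e_j\in Q$ by Proposition 3.4(a). Conversely, if $e_i+e_j\in Q$, then (6.2) shows that $j$ is a partner with $b=\gamma_i(0)$. By Proposition 3.4(a), some $q\in Q$ has $q(i)=u$. By Proposition 3.4(b), $Q$ contains every integral $q'$ with $0\le q'\le q$ and $q'(i)=q'(E\setminus i)$. In particular, every $j\ne i$ in the support of $q$ is a partner. Statements (a) and (b) now follow from (6.2).

For (c), assume $u\ge2$. We may choose $q$ with two nonzero coordinates $j,l$ besides $i$. Indeed, if $q=u(e_i+e_j)$, take another partner $l$ and move repeatedly from $e_i+e_l$ toward $q$ in $i$. By Proposition 3.4(a) each move adds $e_i+e_j$, so we reach $ue_i+(u-1)e_j+e_l\in Q$.

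For $0\le t\le u-2$, choose $q'\in Q$ with $q'(i)=t$ and $q'\le q-e_j-e_l$. Applying (6.2) at $q'$ and at $q'+e_i+e_l$ gives $\gamma_i(t)=\gamma_j(q'(j))=\gamma_i(t+1)$. □

A *line search* along $d$ replaces $z$ by $z+bd\in\mathcal F$ with $b$ largest. Suppose that consecutive feasible values $b\geq0$ differ by at most $k$. Divide the positive integers into blocks of length $k$. The blocks that contain a feasible value form an initial segment, so doubling and bisection perform the search in time $O(k\log(2+\Phi/k))$.

**Main Algorithm:**

**Input:** A finite $N_k$-neighbor system $\mathcal F$; the integer $k$; a vector $x_0\in\mathcal F$; and $w\in\Re^n$.

**Output:** A maximizer of $wx$ over $\mathcal F$.

**Step 0:** Reflect and relabel the coordinates so that $w(1)\ge\dots\ge w(n)\ge0$. Set $z\leftarrow x_0$.

**Step 1:** For $i=1,\dots,n$, do the following. Make a line search along $e_i$. Test $z+b(e_i+e_j)$ for all $j\ne i$ and $1\le b\le k$. If exactly one $j$ succeeds, make a line search along $e_i+e_j$. If at least two succeed, let $g(i)$ be the least successful $b$; otherwise let $g(i)=1$.

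**Step 2:** Find the lexicographic maximum of
$$J_1=\Big\{q\in\mathbf Z^n:q\ge0,\ z+\sum_ig(i)q(i)e_i\in\mathcal F\Big\},$$
and replace $z$ by the corresponding vector of $\mathcal F$.

**Step 3:** Form the digraph with an arc $(a,c)$ whenever $z+b(e_a-e_c)\in\mathcal F$ for some $1\le b\le k$, and label the arc with the least such $b$. Call $(a,c)$ *isolated* if it is the only arc leaving $a$ and the only arc entering $c$. For each pair $a<c$ joined by an isolated arc, in either orientation, make a line search along $e_a-e_c$. Let $E'$ be the set of elements in no such pair.

**Step 4:** For $a\in E'$, let $g^+(a)$ and $g^-(a)$ be the labels of an arc leaving $a$ and an arc entering $a$, respectively, with value 1 if there is no such arc. For $q\in\mathbf Z^n$ supported in $E'$, put
$$\pi(q)=z+\sum_{q(a)>0}g^+(a)q(a)e_a+\sum_{q(a)<0}g^-(a)q(a)e_a.$$
Let $J_2$ be the set of these $q$ for which $\pi(q)$ lies in $\mathcal F$ and has coordinate sum $z(E)$. Find the lexicographic maximum $q$ of $J_2$, and output $\pi(q)$.

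**End.**

*Proof of Theorem 1.1.* We show that the output is the lexicographic maximum of $\mathcal F$.

*Steps 1 and 2.* The searches along $e_i$ are valid because slices are $N_k$-neighbor systems. By Proposition 6.2(a), the tests find all partners. By Proposition 6.2(b), the search along $e_i+e_j$ is valid and reaches $v_u$.

Thus, after iteration $i$, either coordinate $i$ is constant on $\{y\in\mathcal F:y\ge z\}$, or the elements of $X_i$ within its range form a progression with difference $g(i)$. This remains true as $z$ increases. Hence $J_1$ is a translate of $\{\bar y\in\bar{\mathcal F}:\bar y\ge\bar z\}$, which is a jump system of size at most $\Phi$. Its lexicographic maximum is coordinatewise maximal, so Step 2 ends with $z\in\mathcal F^+$.

*The structure of $\mathcal F^+$.* Maximal vectors correspond under taking ranks, so $\mathcal F^+$ corresponds to the jump system $B=(\bar{\mathcal F})^+$. Every move in $B$ adds some $e_a-e_c$. Since the sum is also constant on $\mathcal F^+$, the corresponding change there is a multiple of $e_a-e_c$. It follows that $\mathcal F^+$ is a neighbor system, that its rank system is a translate of $B$, and that consecutive values of a coordinate on $\mathcal F^+$ differ by at most $k$.

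Let $z$ be the vector at the start of Step 3. Apply Proposition 6.2 to coordinate $a$ of $\mathcal F^+$, with all other coordinates reflected. The partners are the heads of the arcs leaving $a$. The $v_t$ are all the values of coordinate $a$ on $\mathcal F^+$ that are at least $z(a)$, because moves that raise $a$ only lower other coordinates. Reflecting only $a$ gives the same statements for entering arcs and values at most $z(a)$.

*Step 3.* There is an arc $(a,c)$ exactly when $\bar z+e_a-e_c\in B$, or equivalently when $e_a-e_c$ has positive capacity at $\bar z$ in $B$. If $(a,c)$ and $(c,l)$ are arcs with $a\ne l$, then $(a,l)$ is an arc: move from $\bar z+e_c-e_l$ toward $\bar z+e_a-e_c$ in $a$.

Consequently, if $(a,c)$ is isolated, no arc joins $\{a,c\}$ to another element. By Proposition 3.5, $e_a+e_c$ has width zero on $B$. By Proposition 3.1, $\mathcal F^+$ is therefore a product, with one factor for each such pair and one for $E'$. The factor of a pair lies on a line parallel to $e_a-e_c$, and consecutive values on it differ by at most $k$. So Step 3 finds its lexicographic maximum.

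*Step 4.* Let $a\in E'$. We claim that the values of coordinate $a$ on $\mathcal F^+$ from $z(a)$ upward form a progression with difference $g^+(a)$. If no arc or at least two arcs leave $a$, this follows from Proposition 6.2(a) and (c). Otherwise the only leaving arc $(a,c)$ is not isolated, so at least two arcs enter $c$. The values of $c$ from $z(c)$ downward then form a progression, and Proposition 6.2(b) transfers this to $a$.

The same argument applies downward with $g^-(a)$. Hence $J_2$ is a translate of the factor of $B$ on $E'$, a jump system of size at most $\Phi$. Since $\pi$ is increasing in each coordinate, the output is the lexicographic maximum of $\mathcal F^+$, and so of $\mathcal F$.

*Time.* Step 0 takes time $O(n\log n)$. Steps 1 and 3 make $O(kn^2)$ tests and $O(n)$ line searches. Steps 2 and 4 use Theorem 5.3, starting at $q=0$. Every query differs from a stored vector in at most two coordinates, so it is translated into a query to $\mathcal F$ in constant time. Finally, $\log(2+\Phi)\le\log k+\log(2+\Phi/k)$. Adding these bounds proves the theorem. □

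## § 7. Lower Bounds

In this section we prove Theorem 1.2 using two random families of systems.

*Proof of Theorem 1.2.* Suppose the algorithm makes at most $N$ calls. For any distribution on inputs, some choice of its random bits gives a deterministic algorithm that succeeds with probability at least $2/3$. Put $\theta=\lfloor k/2\rfloor$ and $M=\lfloor\Phi/\theta\rfloor\ge2$.

For $1\le i\le n$ and $1\le t\le M$, choose $\xi(i,t)\in\{(t-1)\theta+1,\dots,t\theta\}$ and $\nu(i)\in\{1,\dots,M\}$ uniformly and independently. Let
$$\mathcal F=\prod_{i=1}^n\big(\{0\}\cup\{\xi(i,t):t\le\nu(i)\}\big).$$
Consecutive values in each factor differ by at most $k$, so $\mathcal F$ is an $N_k$-neighbor system of size at most $\Phi$. Its unique maximizer determines $\nu$.

Call a query redundant if each of its nonzero entries has appeared, in the same position, in an earlier query with a positive answer. Such a query has a positive answer, so we may omit it. Along any possible run, each remaining positive answer fixes at least one new variable $\xi(i,t)$.

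Consider a leaf of the decision tree that has $c$ positive answers. The probability that it is reached and its output is correct is at most $\theta^{-c}M^{-n}$. There are at most $\binom Nc$ such leaves. Hence
$$\frac23\le\sum_{c=0}^N\binom Nc\theta^{-c}M^{-n}\le e^{N/\theta}M^{-n}.$$
This gives $N\ge\theta(n\ln M-\ln\frac32)=\Omega(kn\log(2+\Phi/k))$. In particular $N\ge1$.

Next choose $\mathcal F$ uniformly among the $\theta\binom n2$ systems $\{0,b(e_i+e_j)\}$ with $i<j$ and $1\le b\le\theta$. A deterministic algorithm succeeds only if the nonzero vector is a query or the output of the run in which all nonzero queries are answered negatively. So $N+1\ge\frac23\theta\binom n2$, and $N=\Omega(kn^2)$. □

**Remark:** Theorem 1.1 cannot be obtained by computing the step lengths of the Altered Greedy Algorithm of [4] more quickly. Take a bipartite multigraph with $c(i,j)\in\{0,\dots,\lfloor\Phi/n\rfloor\}$ edges between $i\le n/2$ and $j>n/2$. The degree sequences of its subgraphs form a jump system [2] of size at most $\Phi$. Started at $0$ with $w=(n,\dots,1)$, that algorithm advances by exactly $c(i,j)$ along $e_i+e_j$, because when it treats $i$ the earlier vertices have full degree and the later vertices on the same side have degree zero. Its step lengths therefore determine all the $c(i,j)$. For $\Phi\ge2n$, computing them requires $\Omega(n^2\log(\Phi/n))$ oracle calls in the worst case.

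## § 8. Further Questions

Our two bounds differ by the term $n^2\log(2+\min\{n,\Phi\})$, and we do not know whether it is necessary. For example, for jump systems with $\Phi=n^{10}$ we leave a gap between $\Omega(n^2)$ and $O(n^2\log n)$. Our algorithm also depends on the optimum being a lexicographic maximum, so it does not apply to separable convex objective functions.
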